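# Assign, Balance and Add: An Exact Law for Compositional Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that can look up the value of each variable, and can add any two numbers, seems to have everything it needs to add two variables. We determine when it does so, in a simplified version of the assign-and-add circuit of Exoo, Bietti and Sous. One attention head must pass both operands to the addition module with nearly equal weights, and we compute the weights that training selects on unseen pairs.

Join two variables when their sum occurs in training, and give each connected component the geometric mean of its variables' training frequencies. With two assignments per training prompt and vanishing weight decay, the attention ratio on any pair converges to the ratio of these means raised to the power $3/2-1/V$, where $V$ is the number of variables. The answer is wrong once this limit exceeds $2$, although each mechanism is intact. Composition therefore holds for all frequencies exactly when the training pairs form a connected graph.

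When the first layer is fixed, we obtain a second law, valid at polynomially small weight decay, with a sharp threshold of order $V\log(1/\lambda)$ training pairs at weight decay $\lambda$. Finally, gradient flow on correctly labeled data can destroy the compositional ability of a model that initially answers every prompt correctly.

## 1 Introduction

Mechanistic studies often explain generalization by exhibiting a circuit. If one part of a network retrieves information and another part processes it, the network should handle combinations that it has never seen.

Exoo, Bietti and Sous [1] give a clean example. They train a two-layer transformer on prompts such as `c=1, b=17, b+19=?`. An induction-like circuit retrieves the values of variables and feeds them to the MLP that also adds constants. They prove that one gradient step on one-variable prompts creates the associative memory needed for retrieval, and they suggest that compositional generalization follows naturally from such mechanisms.

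Two of their observations indicate that more is involved. Sums of two variables are learned only when enough two-variable data is supplied. Also, one variable keeps failing long after the circuit has formed, and it recovers as its first-layer attention score changes. This leads to the following questions:

> *Once both mechanisms have been learned, which unseen combinations does the model solve? What must the training data contain for it to solve all of them?*

We answer these questions in a model of that circuit. Our main contributions are the following.

- We derive the limiting attention weights on every pair of variables, for arbitrary frequencies and an arbitrary graph of training pairs, when the operand attention of layer 1 and the key-query matrix of layer 2 are trained together.
- We show that correct mechanisms need not compose. With Zipf frequencies and no two-variable data, about 37% of pairs are solved. Any spanning tree of training pairs raises this to 100%.
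- With a fixed first layer, we characterize every stationary point that fits the data through a convex problem on the training graph. This gives a sharp threshold for the number of training pairs.
- We prove that, without two-variable data, unregularized gradient flow reaches the same frequency law, even when started from a perfect circuit.

**Related work.** The task and circuit come from [1], the addition module from Gromov [2], and the associative-memory view of attention from [3]. The theorem in [1] concerns one step on uniformly sampled prompts with a single assignment. Training guarantees for other compositional tasks appear in [4, 5]. In [5], one head learns to attend to two clauses, and the question is generalization in length.

Tarzanagh et al. [6] proposed that attention feeding a nonlinear module converges in direction to a max-margin solution with equality constraints among the selected tokens. Li et al. [7] proved a version of this for next-token prediction. In our fixed-$V$ results the limiting direction is the same for all frequencies, as one expects from work on importance weighting [8]. Test accuracy is decided by the bounded remainder. Soudry et al. [9] related this remainder to dual variables in logistic regression, and we use their idea.

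Frequency effects in attention were studied in [10], and the need to keep attention on every relevant token in [11]. Connectivity of the training combinations appears in [12] as a condition for identifying modules. It has a different role here, since every module is already learned correctly without any training pair. To our knowledge, the laws and the threshold below are new.

## 2 Background

**Modular addition with Fourier features.** Let $N\ge3$ be odd. Suppose attention puts weight $a_t$ on a token with value $n_t\in\mathbb Z_N$. The quadratic Fourier MLP of [2], which is also the module analyzed in [1], outputs

$$
M_k=\sum_{t,t'}a_ta_{t'}\,\mathbf 1\{n_t+n_{t'}=k\},\qquad k\in\mathbb Z_N. \tag{1}
$$

**Addition needs balanced attention.** Let all attention fall on two operands with values $n_1\ne n_2$. The nonzero outputs are $2a_1a_2$ at $n_1+n_2$, $a_1^2$ at $2n_1$, and $a_2^2$ at $2n_2$. The correct sum is the unique maximizer exactly when

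$$
1/2<a_1/a_2<2. \tag{2}
$$

If $a_1/a_2>2$, the model answers $2n_1$. If $n_1=n_2$, it is always correct. By continuity, these conclusions persist when the attention on other tokens is small enough.

## 3 Setup

**Model.** There are $V\ge2$ variables. We represent a prompt by its number tokens. Token $t$ has a value $n_t$ and a name $i_t\in\{0,\dots,V\}$. The name is $v$ if the number is assigned to variable $v$, and $0$ if it is a constant operand. Assigned numbers that do not enter the sum are *distractors*.

Let $\mathbf e_0,\dots,\mathbf e_V$ be the standard basis. The second layer has a full key-query matrix $W\in\mathbb R^{(V+1)\times(V+1)}$. Given a query $q$, it computes scores $s_t=(Wq)_{i_t}$ and attention $a=\operatorname{softmax}(s)$. The logits are $\alpha M$, for any fixed $\alpha>0$.

The query is built by the first layer at the `=` token. We consider two versions.

| Operands | Fixed first layer | Trained first layer |
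|---|---|---|
| two constants | $\mathbf e_0$ | $\mathbf e_0$ |
| $v$ and a constant | $\mathbf e_0+\mathbf e_v$ | $\mathbf e_0+\sigma_v\mathbf e_v$ |
| $u$ and $v$, $u\ne v$ | $\mathbf e_0+\mathbf e_u+\mathbf e_v$ | $\mathbf e_0+\sigma_{uv}\mathbf e_u+\sigma_{vu}\mathbf e_v$ |

The fixed version extends the query used in the theory of [1]. In the trained version, `=` attends to its two operands with a learned score $\theta_v$ for variable $v$ and score $0$ for a constant. Thus $\sigma_v=\sigma(\theta_v)$ and $\sigma_{uv}=\sigma(\theta_u-\theta_v)$, where $\sigma$ is the logistic function.

As in the theory of [1], the MLP is fixed and each assigned number already carries its variable's name. We additionally drop padding and other non-number tokens, and let keys depend only on names. Routing is then automatically insensitive to values and to operand order, the two kinds of held-out data in [1]. This isolates generalization to new pairs of variables.

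**Data distribution.** Each training prompt assigns $K$ distinct variables, where $2\le K\le V$. Its *task* is one of the following:

- two constants, with probability $\pi_0>0$;
- variable $v$ and a constant, with probability $\pi_v>0$;
- variables $u$ and $v$, with probability $\pi_{uv}>0$, for $uv$ in a set $E$ of unordered pairs.

Distractor names are chosen uniformly from the other variables. All values are independent and uniform. We call $\pi_v$ the *frequency* of $v$, and $([V],E)$ the *training graph*.

Let $L$ be the population cross-entropy. With Frobenius and Euclidean norms, the objective with weight decay is

$$
F_\lambda=L+\tfrac\lambda2\big(\|W\|^2+\|\theta\|^2\big).
$$

The parameter $\theta$ is absent when the first layer is fixed.

## 4 Generalization Results

Let $\bar\pi_v$ be the geometric mean of the frequencies over the connected component of $v$ in the training graph. On a prompt asking for $u+v$, let $a_u,a_v$ be the attention on the two required values.

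**Theorem 4.1 (Informal).** *Train both layers, and suppose $K=2$ or $E=\varnothing$. As $\lambda\to0$, the minimizers of $F_\lambda$ satisfy, for every pair $u\neq v$,*

$$
a_u+a_v\to1,\qquad \frac{a_u}{a_v}\to\Big(\frac{\bar\pi_u}{\bar\pi_v}\Big)^{3/2-1/V}.
$$

The formal statement and proof are in Appendix B. Together with (2), this determines the answer on every pair whose limiting ratio is not exactly $2$ or $1/2$.

**No two-variable data.** When $E=\varnothing$, two variables compose if their frequencies differ by a factor less than $2^{1/(3/2-1/V)}$, and fail if the factor is larger. For large $V$ this factor is about $1.59$. Under Zipf's law $\pi_v\propto1/v$, the fraction of solved pairs therefore tends to $1-2^{-2/3}\approx0.37$ as $V\to\infty$. The failure occurs at the global optimum of the population objective.

**Two-variable priming.** If the training graph is connected, all $\bar\pi_v$ coincide and every pair is solved. A spanning tree suffices, however small its probabilities $\pi_{uv}$ are. If the graph is disconnected, making one component three times as frequent as the rest breaks every pair leaving that component. For $K=2$, connectivity is thus necessary and sufficient for composition under all frequencies.

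## 5 Emergent Mechanisms and Compositionality

This section describes the mechanism behind Theorem 4.1, and then studies the model with a fixed first layer.

### 5.1 Frequencies remain in the attention scores

Up to column shifts, which do not affect attention, $W$ is asymptotically $\Lambda I$ with $\Lambda\sim\log(1/\lambda)$. The key-query matrix has the expected diagonal, all attention falls on the correct operands, and the MLP adds correctly on balanced inputs. These checks pass equally on solved and failed pairs.

The difference lies in a bounded correction. The attention that variable $v$ loses to distractors is penalized in proportion to $\pi_v$, so its retrieval score settles at $\Lambda+\log\pi_v$ plus a common constant. When two variables share a softmax, the common part cancels and the frequencies remain.

### 5.2 Calibration via the first layer

The proof shows that

$$
\log(a_u/a_v)=\tfrac12\Lambda(\theta_u-\theta_v)+\tfrac12\log(\pi_u/\pi_v)+o(1).
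$$

A change of order $1/\Lambda$ in a first-layer score can therefore decide the answer. Within a component, training uses this inexpensive correction. It favors *rare* variables by exactly the amount that restores balance, and the correction carries over to unseen pairs. Between isolated variables it favors the *frequent* one, which increases the imbalance.

This is consistent with the late repair of one variable's first-layer score reported in [1]. It also predicts that priming reverses the dependence of these scores on frequency.

### 5.3 Calibration with a fixed first layer

With a fixed first layer, the model can balance a training pair by changing the scores of its two variables, which transfers to other pairs. It can also store a correction in $W_{uv}$ and $W_{vu}$, which does not transfer. The next result quantifies this competition for any fixed $K$.

**Theorem 5.1 (Informal).** *Fix the first layer, let $V\to\infty$, and let $\lambda$ be polynomially small. At every stationary point that fits the data, $a_u/a_v\approx e^{h_u-h_v}$ for almost all unseen pairs, where $h$ solves an explicit convex problem on the training graph. With $o(V\log(1/\lambda))$ training pairs, this ratio is $\pi_u/\pi_v$. On expanders of degree much larger than $\log(1/\lambda)$, it is $1$.*

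For example, let $K=2$ and let half of the variables be $\rho>2$ times as frequent as the rest. Spread the training pairs regularly between the two halves. Accuracy on unseen pairs jumps from $\frac12(1+\frac1N)$ to $1$ when their number crosses

$$
\frac{\rho-2}{\rho+2}\;V\log_2\frac1{\lambda V}.
$$

In this regime, reducing weight decay increases the number of combinations that must be seen. Details are in Appendix C.

## 6 Theoretical Insights on Training Dynamics

The frequency law also arises without weight decay.

**Theorem 6.1 (Informal).** *Let $E=\varnothing$, and run gradient flow on $L$ from any point of nearly optimal loss. Then $a_u/a_v\to(\pi_u/\pi_v)^{3/2-1/V}$ if the first layer is trained, and $a_u/a_v\to\pi_u/\pi_v$ if it is fixed.*

The starting point can be the ideal associative memory, which answers every prompt correctly. The training loss then decreases monotonically and training accuracy stays perfect. Yet the model permanently loses every pair whose frequencies are too far apart. The proof is in Appendix D.

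## 7 Conclusion

When one attention head supplies two operands, composition requires their scores to agree to within a constant, while training sends both scores to infinity. We computed the remaining difference. It is set by the training frequencies and by the graph of combinations seen in training.

Our results concern a simplified circuit with orthonormal names, a fixed MLP and a population loss. The attention limits use the MLP only through Lemma A.1, while the tolerance $2$ is specific to (1). Theorem 4.1 does not cover two-variable training prompts with distractors, and Theorems 4.1 and 5.1 take different limits in $V$ and $\lambda$. We do not analyze circuit formation from random initialization, or Adam, and we do not derive the numerical priming threshold measured in [1].

## Appendix A: Preliminaries

**The loss of one prompt.** Let tokens $1,2$ be the operands, with token $1$ a constant if there is one. The *imbalance* is $\delta=s_1-s_2$. The *margin* of a distractor $t$ is $m_t=s_1-s_t$ if the prompt has a constant operand, and $m_t=(s_1+s_2)/2-s_t$ otherwise. Put $\varepsilon=\sum_te^{-m_t}$.

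Let $\ell$ be the cross-entropy averaged over values, and $\ell^*$ its value at $a_1=a_2=1/2$. Let $\psi(\delta)$ be the excess $\ell-\ell^*$ when there is no distractor.

**Lemma A.1.** *There are $c,\kappa>0$ and $\eta_0\in(0,1)$, depending only on $N,\alpha,K$, with the following properties.*

*(a) For all attention weights, $\ell-\ell^*\ge c\,[(a_1-a_2)^2+1-a_1-a_2]$.*

*(b) If $\eta:=|\delta|+\varepsilon\le\eta_0$, then $\psi(\delta)\asymp\delta\psi'(\delta)\asymp\delta^2$ and*

$$
\ell-\ell^*=\psi(\delta)+\kappa\varepsilon(1+O(\eta)),\qquad
-\frac{\partial\ell}{\partial m_t}=\kappa e^{-m_t}(1+O(\eta)),\qquad
\frac{\partial\ell}{\partial\delta}=\psi'(\delta)+O(\varepsilon),
$$

*where the factors $1+O(\eta)$ lie in $[1/2,2]$.*

*Proof.* Condition on $n_1,n_2$. Every sum $n_t+n_{t'}$ involving a distractor is uniform, including when $t=t'$, since $N$ is odd. The mean contribution of these terms to (1) is therefore constant in $k$. Cross-entropy is convex in the logits and invariant under constant shifts, so by Jensen's inequality deleting these terms does not increase $\ell$.

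Put $x=a_1+a_2$ and $d=a_1-a_2$. Separating the cases $n_1=n_2$ and $n_1\ne n_2$ gives

$$
\begin{aligned}
\ell\ge{}&\tfrac1N\log\big(1+(N-1)e^{-\alpha x^2}\big)\\
&+\tfrac{N-1}N\log\Big(1+2e^{\alpha(3d^2-x^2)/4}\cosh\tfrac{\alpha xd}2+(N-3)e^{\alpha(d^2-x^2)/2}\Big).
\end{aligned}
$$

Replace $\cosh$ by $1$. The result is a smooth function of $(x^2,d^2)\in[0,1]^2$ that equals $\ell^*$ at $(1,0)$. Its partial derivative is strictly negative in the first argument and strictly positive in the second. Compactness gives (a).

For (b), $\ell$ is analytic in $\delta$ and the variables $e^{-m_t}$ near the origin. At the origin, the derivative of $M_k$ in $e^{-m_t}$, averaged over $n_t$, is $1/N-M_k$. Writing $\hat p=\operatorname{softmax}(\alpha M)$, the derivative of $\ell$ is thus

$$
\kappa=\alpha\,\mathbb E\Big[M_{n_1+n_2}-\sum_k\hat p_kM_k\Big].
$$

This is positive because the correct sum is the unique maximizer of $M$. Also $\psi$ is even, $\psi(0)=0$, and (a) gives $\psi''(0)>0$. Taylor expansion proves the claims. ∎

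We say that a model *fits the data* if $|\delta|+\varepsilon\le\eta_0$ on every training prompt.

**Coordinates.** Write $W_i$ for column $i$. Define $Z_0=W_0$ and $Z_v=\sigma_vW_v$, or $Z=W$ if the first layer is fixed. The margins and imbalances of the zero- and one-variable tasks are

$$
m_{0w}=Z_{00}-Z_{w0},\qquad m_{vw}=m_{0w}+Z_{0v}-Z_{wv},\qquad \delta_v=m_{0v}+Z_{0v}-Z_{vv}, \tag{3}
$$

for $v,w\in[V]$ with $v\ne w$. We use $j$ to index both kinds of margins.

Call a matrix *centered* if its columns sum to zero. Shifting a column does not change attention, so gradients of $L$ in $W$ are centered. Hence $W$ is centered at every stationary point of $F_\lambda$. The forms (3) determine all differences within each column, and they are linear coordinates on centered matrices. The matrix $P=I-\mathbf 1\mathbf 1^\top/(V+1)$ has all $m_j=1$ and all $\delta_v=0$.

Set

$$
B_{uv}=Z_{uu}-Z_{vu}=m_{uv}+m_{0u}-m_{0v}-\delta_u.
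$$

For centered $Z$,

$$
(V+1)Z_{00}=\sum_wm_{0w},\qquad (V+1)Z_{vv}=m_{0v}-\delta_v+\sum_{w\ne v}B_{vw}. \tag{4}
$$

Summing these identities gives

$$
\langle P,Z\rangle=\operatorname{tr}Z=\sum_j\gamma_jm_j-\frac V{V+1}\sum_v\delta_v,
\qquad \gamma_{0w}=\frac2{V+1},\quad\gamma_{vw}=\frac1{V+1}. \tag{5}
$$

The imbalance $\Delta_{uv}=\log(a_u/a_v)$ on the task $u+v$ is

$$
\Delta_{uv}=m_{0v}-m_{0u}+\frac{\sigma_{uv}}{\sigma_u}B_{uv}-\frac{\sigma_{vu}}{\sigma_v}B_{vu}. \tag{6}
$$

Both fractions are replaced by $1$ if the first layer is fixed.

**The limiting margins.** Fix $V$, and suppose $K=2$ or $E=\varnothing$, so that no two-variable training prompt has a distractor. As $L\to\ell^*$, Lemma A.1 gives

$$
L-\ell^*=\sum_v\pi_v\psi(\delta_v)+\sum_{uv\in E}\pi_{uv}\psi(\Delta_{uv})+(1+o(1))\sum_jc_je^{-m_j}, \tag{7}
$$

where $c_{0w}=\kappa\pi_0K/V$ and $c_{vw}=\kappa\pi_v(K-1)/(V-1)$. Define

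$$
\Phi(\mu)=\sum_j\big(c_je^{-\mu_j}+\gamma_j\mu_j\big).
$$

This function is strictly convex and coercive, with minimizer $\mu_j^*=\log(c_j/\gamma_j)$. Write $\omega_v=\log\pi_v$.

**Lemma A.2.** *Suppose $Z$ is centered, $\Lambda\to\infty$, all $\delta_v\to0$, and all $m_j-\Lambda\to\mu_j^*$. Then $Z=\Lambda P+O(1)$ and $m_{0u}-m_{0v}\to0$. There are constants $b,b'$, independent of $u,v$, such that*

$$
B_{uv}=\Lambda+b+\omega_u+o(1),\qquad
\|Z_v\|^2=\frac{V\Lambda^2}{V+1}\Big(1+\frac{2(1-1/V)\omega_v+b'+o(1)}\Lambda\Big). \tag{8}
$$

*If the first layer is trained and all $e^{-\theta_v}=o(1/\Lambda)$, then*

$$
\Delta_{uv}=(\Lambda+b)\tanh\frac{\theta_u-\theta_v}2+\sigma_{uv}\omega_u-\sigma_{vu}\omega_v+o(1). \tag{9}
$$

*Proof.* The coordinates of $Z-\Lambda P$ converge. The numbers $\mu^*_{0w}$ and $\mu^*_{vw}-\omega_v$ do not depend on $v,w$, which gives the claims about $m_{0u}$ and $B_{uv}$. By (4),

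$$
(Z-\Lambda P)_{vv}=\frac{V-1}{V+1}\omega_v+\text{const}+o(1).
$$

Substitute this into $\|Z_v\|^2=\frac V{V+1}\Lambda^2+2\Lambda(Z-\Lambda P)_{vv}+O(1)$ to obtain (8). Finally, (9) follows from (6), since $1/\sigma_v=1+e^{-\theta_v}$ and $\sigma_{uv}-\sigma_{vu}=\tanh((\theta_u-\theta_v)/2)$. ∎

## Appendix B: Analysis with Both Layers Trained

**Theorem B.1 (Composition law).** *Fix $V,N,\alpha$ and the data distribution, with $K=2$ or $E=\varnothing$. For each $\lambda$, let $(W,\theta)$ be any global minimizer of $F_\lambda$, and define $\Lambda$ by $\lambda\Lambda e^\Lambda=1$. As $\lambda\to0$, we have $L\to\ell^*$ and $W/\Lambda\to P$. For every $u\ne v$, on every prompt for $u+v$ with any number of assignments,*

$$
a_u+a_v\to1,\qquad \frac{a_u}{a_v}\to\Big(\frac{\bar\pi_u}{\bar\pi_v}\Big)^{3/2-1/V}.
$$

*Moreover,*

$$
\Lambda(\theta_u-\theta_v)\to\Big(3-\frac2V\Big)\log\frac{\bar\pi_u}{\bar\pi_v}-\log\frac{\pi_u}{\pi_v}. \tag{10}
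$$

*Proof.* We work in the coordinates $(Z,\theta)$ with $Z$ centered. Put $\mu_j=m_j-\Lambda$ and

$$
J=\frac{F_\lambda-\ell^*}{\lambda\Lambda}-\frac{V\Lambda}2.
$$

Using (5), $\|P\|^2=V$ and $\lambda\Lambda=e^{-\Lambda}$, we have

$$
\begin{aligned}
J={}&e^\Lambda(L-\ell^*)+\sum_j\gamma_j\mu_j-\frac V{V+1}\sum_v\delta_v\\
&+\frac{\|Z-\Lambda P\|^2+(\|W\|^2-\|Z\|^2)+\|\theta\|^2}{2\Lambda}.
\end{aligned} \tag{11}
$$

Here

$$
\|W\|^2-\|Z\|^2=\sum_v(2e^{-\theta_v}+e^{-2\theta_v})\|Z_v\|^2\ge0. \tag{12}
$$

*Step 1: a competitor.* Take $\delta_v=0$, $\mu=\mu^*$ and $\theta_v=2\log\Lambda-\omega_v/\Lambda$. By (9), every $\Delta_{uv}$ is $o(1)$.

Orient the edges of $E$ arbitrarily. Among the edge imbalances, the coordinate $m_{uv}$ enters only $\Delta_{uv}$, linearly and with coefficient tending to $1/2$. Changing one margin per edge by $o(1)$ therefore makes every edge imbalance exactly zero.

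At the resulting point, the last term of (11) is $O(\log^2\Lambda/\Lambda)$. By (7), $J=\Phi(\mu^*)+o(1)$.

*Step 2: margins of a minimizer.* Step 1 shows that a minimizer has $L-\ell^*=O(\lambda\Lambda^2)\to0$. By Lemma A.1(a), all training imbalances tend to zero and all $m_j\to\infty$. Equations (7) and (11) give

$$
\sum_j\big((1-o(1))c_je^{-\mu_j}+\gamma_j\mu_j\big)+\frac{\|W\|^2-\|Z\|^2}{2\Lambda}\le\Phi(\mu^*)+o(1).
$$

Coercivity and strict convexity imply $\mu\to\mu^*$, and then $\|W\|^2-\|Z\|^2=o(\Lambda)$. Lemma A.2 applies. By (8) and (12), $e^{-\theta_v}=o(1/\Lambda)$. Hence $W/\Lambda\to P$, and (9) holds.

*Step 3: scores within a component.* For $uv\in E$ we have $\Delta_{uv}\to0$. Equation (9) first gives $\theta_u-\theta_v=O(1/\Lambda)$, and then $\Lambda(\theta_u-\theta_v)\to\omega_v-\omega_u$.

Let $S$ be a component, and let $\theta_S,\omega_S$ denote averages over $S$. Summing along paths and averaging gives

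$$
\Lambda(\theta_v-\theta_S)\to\omega_S-\omega_v\qquad(v\in S). \tag{13}
$$

*Step 4: gradients of the edge losses.* For an oriented edge, put $f_{uv}=\pi_{uv}\psi'(\Delta_{uv})/\lambda$. Differentiate $F_\lambda/\lambda$ in $m_{uv}$, holding the other coordinates fixed.

By Lemma A.1(b) and Step 2, the one-variable loss contributes $-(1+o(1))\Lambda/(V+1)$. The coordinate moves only $Z_u$, in direction $-P\mathbf e_v$, so weight decay contributes $-Z_{vu}/\sigma_u^2=\Lambda/(V+1)+O(1)$. The edge contributes $f_{uv}\sigma_{uv}/\sigma_u$. The three terms sum to zero, and therefore

$$
f_{uv}=o(\Lambda). \tag{14}
$$

*Step 5: scores across components.* Shift all $\theta_v$ with $v\in S$ by a common amount, holding $Z$ fixed. This preserves $\sigma_{uv}$ on every training edge. Stationarity gives

$$
\sum_{v\in S}\theta_v=\sum_{v\in S}\frac{e^{-\theta_v}\|Z_v\|^2}{\sigma_v}
+\sum_{uv\in E,\;u,v\in S}f_{uv}\big(\sigma_{uv}e^{-\theta_u}B_{uv}-\sigma_{vu}e^{-\theta_v}B_{vu}\big).
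$$

By (8) and (13), each of the two products in parentheses equals $\frac\Lambda2e^{-\theta_S}(1+O(1/\Lambda))$. By (14), the edge sum is $o(\Lambda e^{-\theta_S})$.

In the other sum, use (8), $1/\sigma_v=1+o(1/\Lambda)$, and

$$
e^{-\theta_v}=e^{-\theta_S}\big(1-(\theta_v-\theta_S)+O(\Lambda^{-2})\big).
$$

The terms $\theta_v-\theta_S$ average to zero. We obtain

$$
\theta_Se^{\theta_S}=\frac{V\Lambda^2}{V+1}\Big(1+\frac{2(1-1/V)\omega_S+b'+o(1)}\Lambda\Big).
$$

Take logarithms and subtract the equations for two components $S,S'$. Both $\theta_S$ and $\theta_{S'}$ diverge, and the derivative of $x+\log x$ tends to $1$ at infinity. Thus

$$
\Lambda(\theta_S-\theta_{S'})\to2(1-1/V)(\omega_S-\omega_{S'}).
$$

Together with (13), this is (10), because $\omega_S=\log\bar\pi_v$ for $v\in S$. Substituting (10) into (9) gives the limit of $a_u/a_v$.

Finally, $\sigma_{uv}\to1/2$ and $W/\Lambda\to P$. Both operand scores therefore exceed every distractor score by $(1/2+o(1))\Lambda$, so $a_u+a_v\to1$. ∎

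## Appendix C: Analysis with a Fixed First Layer

**Assumptions.** Fix $N,\alpha,K$ and $R\ge1$, and let $V\to\infty$. Constants may depend on these fixed parameters. Put $p_v=V\pi_v$, and let $D$ be the maximum degree of the training graph. Assume $D=o(V)$, $e^{-V^{1/3}}\le\lambda\le V^{-6}$, and

$$
\frac1R\le p_v\le R,\qquad \pi_0\ge\frac1R,\qquad \pi_{uv}\ge\frac1{RV^2}\ \ (uv\in E),\qquad \sum_{u:\,uv\in E}\pi_{uv}\le\frac RV.
$$

In this appendix, define $\Lambda$ by $\Lambda e^\Lambda=\kappa(K-1)/(\lambda V)$, so that $\Lambda\sim\log(1/(\lambda V))$. Set $r_{uv}=V\pi_{uv}(K-2)/(K-1)$. For $h\in\mathbb R^V$ and $z\in\mathbb R^E$, let

$$
\mathcal E(h,z)=\sum_v(p_ve^{-h_v}+h_v)+\sum_{uv\in E}\Big[r_{uv}e^{-(h_u+h_v)/2-z_{uv}}+\frac{z_{uv}^2}\Lambda+\frac{(h_u-h_v)^2}{4\Lambda}\Big].
$$

This function is strictly convex and coercive. From now on, $(h,z)$ denotes its minimizer.

**Theorem C.1 (Composition at finite weight decay).** *Let $W$ be any stationary point of $F_\lambda$ that fits the data. On a prompt with $K$ assignments, a uniformly random pair $uv\notin E$ and uniformly random distractors,*

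$$
a_u+a_v\to1,\qquad \log(a_u/a_v)-(h_u-h_v)\to0
$$

*in probability. For large $V$, such points include all global minimizers, and all limit points of gradient flow on $F_\lambda$ started at $\log(1/\lambda)I$.*

*Proof.* Put $\beta=\log(1/\lambda)\asymp\Lambda$. Each task has probability at least $1/(RV^2)$. Each combination of a task and a distractor name that occurs in training has probability at least $1/(RV^3)$. Imbalances depend only on the task, and margins only on such a combination.

We first prove the last assertion. The points in question are stationary and satisfy

$$
L-\ell^*\le F_\lambda(\beta I)-\ell^*=O(\lambda V\beta^2)=o(V^{-3}).
$$

Every task, and every such combination, therefore occurs in some prompt with excess loss $o(1)$. By Lemma A.1(a), all imbalances and all $e^{-m}$ are uniformly $o(1)$, so these points fit the data.

*Step 1: a priori bounds.* Let $W$ be stationary and fit the data. The matrix $I$ has all margins $1$ and all imbalances $0$. Pair the equation $\lambda W=-\nabla L$ with $I$ and with $W$. Lemma A.1(b) gives

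$$
\mathbb E\varepsilon\le C\lambda\sqrt V\|W\|,\qquad
\lambda\|W\|^2+c\,\mathbb E\delta^2\le C\,\mathbb E\Big[\varepsilon+\sum_tm_te^{-m_t}\Big].
$$

For $m\ge0$ we have $me^{-m}\le\beta e^{-m}+\beta\lambda$. The last expression is thus at most $C\beta\lambda(\sqrt V\|W\|+1)$. It follows that

$$
\|W\|=O(\Lambda\sqrt V),\qquad \mathbb E[\varepsilon+\delta^2]=O(\lambda V\beta^2)=O(V^{-5}\log^2V). \tag{15}
$$

The probability lower bounds now give $|\delta|+\varepsilon\le1/V$ on every training prompt, for large $V$.

*Step 2: a convex comparison.* For any matrix $X$, define $m_{0w},m_{vw},\delta_v$ by (3). The imbalance and margins of the task $u+v$ are

$$
\begin{aligned}
\Delta_{uv}&=X_{0u}-X_{0v}+X_{uv}-X_{vu}-\delta_u+\delta_v,\\
m_{uv,w}&=m_{0w}+\tfrac12(X_{0u}+X_{0v}+X_{uv}+X_{vu}-\delta_u-\delta_v)-X_{wu}-X_{wv}.
\end{aligned} \tag{16}
$$

Let $j$ now range over all training margins. View $L$ as a function of the margins and imbalances, and let $f_j=-\lambda^{-1}\partial L/\partial m_j>0$, evaluated at $W$. The function

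$$
G(X)=\sum_jf_je^{m_j(W)-m_j(X)}+\tfrac12\|X\|^2
$$

is convex. Along any direction that preserves all training imbalances, its derivative at $W$ equals that of $F_\lambda/\lambda$, which is zero. Hence $G(W)\le G(X)$ for every $X$ with the same training imbalances as $W$.

Write $\mu=m(X)-\Lambda$, let $r_0=V\pi_0K/(K-1)\le2V$, and let $\operatorname{av}_w$ average over the variables outside the task. Lemma A.1(b) and Step 1 give

$$
\begin{aligned}
G(X)=\tfrac12\|X\|^2+(1+O(1/V))\,\Lambda\Big[&r_0\operatorname{av}_we^{-\mu_{0w}}+\sum_vp_v\operatorname{av}_we^{-\mu_{vw}}\\
&+\sum_{uv\in E}r_{uv}\operatorname{av}_we^{-\mu_{uv,w}}\Big].
\end{aligned} \tag{17}
$$

*Step 3: bounds on $(h,z)$.* The first-order conditions for $\mathcal E$ are

$$
z_{uv}e^{z_{uv}}=\tfrac12\Lambda r_{uv}e^{-(h_u+h_v)/2},\qquad
p_ve^{-h_v}+\sum_{u:\,uv\in E}\frac{z_{uv}}\Lambda=1+\sum_{u:\,uv\in E}\frac{h_v-h_u}{2\Lambda}. \tag{18}
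$$

Thus $z\ge0$. At a minimum of $h$, the second equation gives $h_v\ge-\log R$. At a maximum, using $\sum_ur_{uv}\le R$, it gives $1\le Re^{-h_v}+\frac12R^{3/2}e^{-h_v/2}$. So $\|h\|_\infty=O(1)$.

Since $e^x\le1+xe^x$, we also have $e^{z_{uv}}\le1+R\Lambda r_{uv}$. Consequently,

$$
\sum_{u:\,uv\in E}e^{2z_{uv}}=O(D+\Lambda^2)=o(V). \tag{19}
$$

*Step 4: an upper bound.* Define $X$ by

$$
X_{00}=\Lambda+\log\Lambda,\quad X_{v0}=0,\quad X_{0v}=h_v-\log\Lambda,\quad X_{vv}=\Lambda+h_v-\delta_v(W).
$$

For distinct variables with $uv\notin E$, set $X_{uv}=0$. On each edge, set $X_{uv}+X_{vu}=2z_{uv}$ and choose the difference so that $\Delta_{uv}(X)=\Delta_{uv}(W)$. By (16), $X_{uv}-X_{vu}=h_v-h_u+O(1/V)$. Then $X$ has the same training imbalances as $W$, and

$$
\tfrac12\|X\|^2=\tfrac12V\Lambda^2+\Lambda\sum_vh_v+\sum_{uv\in E}\big[z_{uv}^2+\tfrac14(h_u-h_v)^2\big]+O(\Lambda^2+V\log^2\Lambda).
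$$

Its shifted margins are $\mu_{0w}=\log\Lambda$, $\mu_{vw}=h_v-X_{wv}$, and

$$
\mu_{uv,w}=\tfrac12(h_u+h_v)+z_{uv}-X_{wu}-X_{wv}+O(1/V).
$$

By (19) and $2e^{x+y}\le e^{2x}+e^{2y}$, both $\operatorname{av}_we^{X_{wv}}$ and $\operatorname{av}_we^{X_{wu}+X_{wv}}$ are at most $1+o(1)$, uniformly. The exponential terms of $\mathcal E(h,z)$ total $O(V)$, and $r_0/\Lambda=o(V)$. Hence (17) gives

$$
G(W)\le G(X)\le\tfrac12V\Lambda^2+\Lambda\mathcal E(h,z)+o(V\Lambda). \tag{20}
$$

*Step 5: a lower bound.* Now evaluate all margins at $W$, and define

$$
g_v=W_{0v}+\frac1V\sum_wm_{0w}-\Lambda,\qquad z'_{uv}=\tfrac12(W_{uv}+W_{vu}).
$$

The columns of $W$ sum to zero, and by (15) each entry is $O(\Lambda\sqrt V)$. Omitting a bounded number of terms from an average of entries changes it by $O(\Lambda/\sqrt V)$. So (3) and (16) give, uniformly,

$$
\operatorname{av}_w\mu_{vw}=g_v+O(\Lambda/\sqrt V),\qquad
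\operatorname{av}_w\mu_{uv,w}=\tfrac12(g_u+g_v)+z'_{uv}+O(\Lambda/\sqrt V).
$$

For the diagonal entries, use $x^2/2\ge\Lambda^2/2+\Lambda(x-\Lambda)$ and (3):

$$
\tfrac12\sum_vW_{vv}^2\ge\tfrac12V\Lambda^2+\Lambda\sum_vg_v-O(\Lambda).
$$

On edges, (16) gives $W_{uv}-W_{vu}=g_v-g_u+O(1/V)$. By Cauchy–Schwarz and (15),

$$
\tfrac12\sum_{uv\in E}(W_{uv}^2+W_{vu}^2)\ge\sum_{uv\in E}\big[(z'_{uv})^2+\tfrac14(g_u-g_v)^2\big]-O(\Lambda\sqrt V).
$$

Apply Jensen's inequality to the averages in (17), and discard the remaining nonnegative terms. With $\zeta=C\Lambda/\sqrt V\to0$ for a large constant $C$, this yields

$$
G(W)\ge\tfrac12V\Lambda^2+\Lambda\mathcal E(g+\zeta\mathbf 1,z')-o(V\Lambda). \tag{21}
$$

*Step 6: unseen pairs.* Let $\varphi(x)=e^{-x}-1+x$. All terms of $\mathcal E$ are convex, and its gradient vanishes at $(h,z)$. By (20) and (21),

$$
\sum_vp_ve^{-h_v}\varphi(g_v+\zeta-h_v)\le\mathcal E(g+\zeta\mathbf 1,z')-\mathcal E(h,z)=o(V).
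$$

The coefficients $p_ve^{-h_v}$ are bounded below, so $g_v-h_v\to0$ in probability for a uniform $v$. By (15), $\|W\|^2=o(V^2)$, so a uniformly chosen off-diagonal entry also tends to zero in probability. Conditioning on $uv\notin E$ preserves these statements, since $|E|=o(V^2)$.

Equation (16) now gives $\Delta_{uv}-(h_u-h_v)\to0$. For each of the $K-2$ distractors $w$, the score of $u$ exceeds that of $w$ by $m_{uw}-\delta_u+W_{uv}-W_{wv}$. This tends to infinity in probability, since $m_{uw}\ge\log V$. ∎

**Corollary C.2 (Number of training pairs).** *In the setting of Theorem C.1:*

1. *If $|E|=o(V\Lambda)$, then $\log(a_u/a_v)-\log(\pi_u/\pi_v)\to0$ in probability.*
2. *If the spectral gap $\nu$ of the unnormalized graph Laplacian satisfies $\nu/\Lambda\to\infty$, then accuracy on unseen pairs tends to $1$.*
3. *Let $K=2$. Suppose half of the variables have $p_v=p_+$ and half have $p_v=p_-$, with fixed $\rho=p_+/p_->2$. Suppose each variable has exactly $k$ neighbors in the other half, and $k/\Lambda\to c\in[0,\infty)$. Put*

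$$
c_*=\frac2{\log2}\cdot\frac{\rho-2}{\rho+2}.
$$

*Then accuracy on unseen pairs tends to $1$ if $c>c_*$, and to $\frac12(1+\frac1N)$ if $c<c_*$.*

*Proof.* For (1), compare $(h,z)$ with $(\log p,\,x\mathbf 1)$ for a constant $x>0$. This gives

$$
\sum_v\varphi(h_v-\log p_v)\le CVe^{-x}+(x^2+C)|E|/\Lambda.
$$

Divide by $V$, let $V\to\infty$, and then let $x\to\infty$.

For (2), $\mathcal E(h,z)\le\mathcal E(0,0)=O(V)$, and $h$ is bounded. Hence $\sum_{uv\in E}(h_u-h_v)^2=O(V\Lambda)$. The variance of $h_v$ over $v$ is therefore $O(\Lambda/\nu)\to0$, and the balance condition of Section 2 applies.

For (3), we have $r=0$ and $z=0$. Let $d>0$ be the unique solution of

$$
d+\log\frac{1+x}{1-x}=\log\rho,\qquad x=\frac{kd}{2\Lambda}<1.
$$

Define $h_\pm$ on the two halves by $p_\pm e^{-h_\pm}=1\pm x$. Then $h_+-h_-=d$ and (18) holds, so this is the minimizer. The solution $d$ is continuous and strictly decreasing in $k/\Lambda$, and equals $\log2$ at $k/\Lambda=c_*$.

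Almost all pairs within a half are therefore solved. Almost all pairs across the halves are solved if $c>c_*$. If $c<c_*$, almost all of them are answered correctly only when the two values coincide, which has probability $1/N$. ∎

## Appendix D: Theoretical Analysis of Gradient Dynamics

**Theorem D.1 (Gradient flow selects the frequency law).** *Fix $V,N,\alpha,K$ and a data distribution with $E=\varnothing$. There is $\eta_1>0$ such that gradient flow on $L$, from any point with $L-\ell^*\le\eta_1$, satisfies $L\to\ell^*$. On every prompt for $u+v$, we have $a_u+a_v\to1$ and*

$$
\frac{a_u}{a_v}\to
\begin{cases}
(\pi_u/\pi_v)^{3/2-1/V}&\text{if the first layer is trained},\\
\pi_u/\pi_v&\text{if it is fixed}.
\end{cases}
$$

The hypothesis holds at $Z=\beta I$, $\theta=0$ for all large $\beta$. This model answers every zero-, one- and two-variable prompt correctly.

*Proof.* The column sums of $W$ are conserved and affect neither attention nor gradients, so we may take $W$ centered. The loss decreases along the flow. By Lemma A.1(a), we can choose $\eta_1$ so that the model fits the data at all times. Since $E=\varnothing$, $L$ is a function of $Z$ alone. Below, gradients of $L$ are taken in $Z$, and $\bar\varepsilon=\sum_je^{-m_j}$.

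*Step 1: a conservation law.* With a trained first layer, the chain rule gives $\dot\theta_v=(1-\sigma_v)\langle W_v,\dot W_v\rangle$. Therefore

$$
\theta_v+e^{\theta_v}-\tfrac12\|W_v\|^2\quad\text{is constant in time}. \tag{22}
$$

This is an analogue of the balancedness identities of [13]. The chain rule also gives $\dot Z=-A\nabla L$, where $A$ is the identity on column $0$ and acts on column $v$ by

$$
\sigma_v^2I+(1-\sigma_v)^2Z_vZ_v^\top.
$$

By (22), $\theta_v$ is bounded below, and $e^{\theta_v}\sim\|W_v\|^2/2$ when $\|W_v\|\to\infty$. Hence $A$ is uniformly bounded and uniformly positive definite, and $A\to I$ if all $\|W_v\|\to\infty$. With a fixed first layer, $A=I$.

*Step 2: convergence on the training data.* The decrease of $L$ gives $\int_0^\infty\|\nabla L\|^2dt<\infty$. The gradient and Hessian of $L$ in $Z$ are bounded, so the integrand is uniformly continuous. Thus $\nabla L\to0$.

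By Lemma A.1(b), $\langle-\nabla L,P\rangle\ge c\bar\varepsilon$, so $\bar\varepsilon\to0$. Next, $\partial L/\partial\delta_v=\pi_v\psi'(\delta_v)+O(\bar\varepsilon)$ gives $\delta_v\to0$. Hence $L\to\ell^*$. Also $Z_{vv}-Z_{0v}=m_{0v}-\delta_v\to\infty$, so $A\to I$.

*Step 3: the imbalances are $O(\bar\varepsilon)$.* Put $T=\sum_v\pi_v\psi(\delta_v)$. The forms $\delta_v$ are linearly independent, so $\|\nabla T\|^2\asymp T\asymp\sum_v\delta_v^2$. Since $\nabla L=\nabla T+O(\bar\varepsilon)$,

$$
\dot T\le-cT+C\bar\varepsilon^2.
$$

Because $\dot Z\to0$, the time derivative of $\log\bar\varepsilon$ tends to zero. For large $t$ we therefore have

$$
\frac d{dt}\frac T{\bar\varepsilon^2}\le-\frac c2\,\frac T{\bar\varepsilon^2}+C.
$$

It follows that $\delta_v=O(\bar\varepsilon)$ and $\nabla L=O(\bar\varepsilon)$. In particular, $\dot Z=-\nabla L+o(\bar\varepsilon)$.

*Step 4: the margins in logarithmic time.* Let $U$ be the space of centered matrices with all $\delta_v=0$, and let $\Pi$ be the orthogonal projection onto $U$. Let $d_j\in U$ represent the form $m_j$ on $U$. The $d_j$ form a basis of $U$, and (5) gives $P=\sum_j\gamma_jd_j$.

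Put $\Lambda=\log t$, $\xi=\Pi Z-\Lambda P$ and $y_j=c_je^{-m_j(\xi)}$. Since $Z-\Pi Z\to0$, Lemma A.1(b) and Step 3 give

$$
\frac{d\xi}{d\Lambda}=\sum_j(y_j-\gamma_j)d_j+o(\|y\|).
$$

Consider

$$
H=\Phi(m(\xi))-\Phi(\mu^*)=\sum_j\Big(y_j-\gamma_j-\gamma_j\log\frac{y_j}{\gamma_j}\Big)\ge0.
$$

Its gradient in $\xi$ is $-\sum_j(y_j-\gamma_j)d_j$, whose norm is comparable to $\|y-\gamma\|$. Hence

$$
\frac{dH}{d\Lambda}\le-c\|y-\gamma\|^2+o(1).
$$

For each $\eta>0$, $\|y-\gamma\|$ is bounded away from zero on $\{H\ge\eta\}$. So $H$ eventually falls below $\eta$ and stays there. Thus $H\to0$, which means $m_j(Z)-\Lambda\to\mu_j^*$. Lemma A.2 applies.

*Step 5: unseen pairs.* With a fixed first layer, (6) and (8) give $\Delta_{uv}\to\omega_u-\omega_v$.

With a trained first layer, (22) gives $e^{\theta_v}\asymp\Lambda^2$. Then $\|W_v\|^2=\|Z_v\|^2+O(1)$, and using (22) again,

$$
e^{\theta_v}=\tfrac12\|Z_v\|^2+O(\log\Lambda).
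$$

By (8), $\Lambda(\theta_u-\theta_v)\to2(1-1/V)(\omega_u-\omega_v)$. Equation (9) then yields

$$
\Delta_{uv}\to\Big(\frac32-\frac1V\Big)(\omega_u-\omega_v).
$$

In both cases $W/\Lambda\to P$, and the two query coefficients stay bounded away from zero. The attention on distractors therefore vanishes. ∎
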